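# UNIVERSAL PREDICTION IN NOISE BY AVERAGING THE LATEST MATCHES

Claude

*Autonomous unpublished manuscript*

> Let a stationary ergodic binary sequence be observed through a known memoryless channel whose two output laws differ. Weissman and Merhav proved, under additional conditions, that a predictor ignorant of the source can attain the Bayes envelope almost surely. We give a short proof in which the predictor averages unbiased estimates of the clean bit over the last $m$ occurrences of the current context. Each observation enters at most $m$ such averages, each time with weight $1/m$. This count and one second moment bound take the place of expert classes, regret bounds and the generalized ergodic theorem. The proof treats discrete and continuous observations together, applies to every bounded loss, and needs neither conditional mixing nor exponential regularity.

*AMS subject classifications.* Primary 62M20, 60G25.

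*Key words and phrases.* Prediction with noise, universal prediction, Bayes envelope, context matching, martingale difference.

## 1. Introduction

Let $\mathbf X=\{X_t\}_{t\in\mathbb Z}$ be a stationary ergodic binary process, and let $Y_t=g(X_t,N_t)$ be its real-valued noisy observation. Here $g$ is measurable and the noise $\mathbf N=\{N_t\}$ is i.i.d. and independent of $\mathbf X$. Having seen $Y_1,\dots,Y_{t-1}$, a predictor chooses $F_t\in[0,1]$ and suffers the loss $l(F_t,X_t)$. It knows the channel, but it does not know the law of $\mathbf X$ and never sees a clean bit.

The main result of Weissman and Merhav [15] is that one predictor nevertheless attains the optimal average loss almost surely, whatever the source. This is their Theorem 9 for channels with densities and their Theorem 6 for the binary symmetric channel (BSC). Both theorems assume a conditional mixing property, as well as smoothness and curvature conditions on a bounded loss. Theorem 9 also assumes that the source is exponentially regular. The proofs discretize classes of Markov predictors, run an aggregating algorithm on a modified loss, import regret and loss estimation bounds from [14], and finish with Breiman's generalized ergodic theorem.

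The contribution of this paper is a direct proof of both theorems (Theorem 2 below), which retains only the boundedness of the loss among these assumptions. The only substantial results it quotes are Birkhoff's ergodic theorem and Lévy's martingale convergence theorem.

Other treatments of the noisy problem cover special cases. Nobel [9] considers squared loss with additive noise, and Ottucsák and Györfi [10] consider binary observations. Both works combine experts. Yan, Jeong, Sagan and Weissman [17] treat finite alphabets and expected loss, taking a universal probability assignment as given. Van Handel [12] gives general conditions for pathwise optimality when the law of the source is known.

One could also assemble a proof from the noise-free literature, where estimates of conditional expectations are known that are almost surely consistent in Cesàro mean. The work would then lie in the consistency theorem, for which there are two standard routes. One aggregates infinitely many experts and needs a regret inequality [4, 9]. The other constructs an almost surely convergent backward estimate, using a distributional lemma on recurrence times, and transfers it to forward time by the generalized ergodic theorem [6, 8]. Lemma 2 below obtains the same consistency from the triangle inequality and a variance bound.

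The estimate we use is essentially that of Morvai, Yakowitz and Algoet [7], who proved its consistency in mean. What we add is the almost sure analysis by counting. The principle that a local rule behaves well when no sample is used too often goes back to Stone [11], and it also underlies Blanchard's capped nearest neighbor rule [2]. Unbiased estimation of the clean bit is taken from [14, 15]. Lemma 1 joins it to Algoet's martingale argument [1], much as in the additive noise case ([9]; cf. [12], Section 3.4.3). The final plug-in step is standard (cf. [5], proof of Theorem 2).

Section 2 fixes notation. Section 3 proves the lower bound on the loss, and Section 4 constructs a predictor that attains it.

## 2. Notation and conventions

Write $Y_a^b=(Y_a,\dots,Y_b)$. A predictor $F$ is a sequence of measurable functions $F_t=F_t(Y_1^{t-1})\in[0,1]$, and its cumulative loss is
$$L_F(n)=\sum_{t=1}^n l(F_t,X_t).$$
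Let $\mathbf P$ be the joint law of $(\mathbf X,\mathbf Y)$, and let $\mu_x$ be the law of $g(x,N_0)$ for $x\in\{0,1\}$.

**ASSUMPTION 1.** The loss $l:[0,1]\times\{0,1\}\to[0,B]$ is measurable, with $B<\infty$. The channel is *distinguishable*, that is, $\mu_0\ne\mu_1$.

We use three textbook facts.

**(A)** *Birkhoff's theorem* ([13], Theorem 1.14). The time averages of a bounded measurable function of a stationary ergodic process converge almost surely to its mean.

This applies to $(\mathbf X,\mathbf N)$, and hence to $(\mathbf X,\mathbf Y)$. Indeed, ergodicity is equivalent to asymptotic independence in Cesàro mean, which need only be checked on products of a cylinder event of $\mathbf X$ and a cylinder event of $\mathbf N$ ([13], Theorem 1.17). For large shifts the two noise events are exactly independent, so the condition reduces to the ergodicity of $\mathbf X$.

**(B)** *Lévy's theorem* ([16], Theorem 14.2). If the $\sigma$-fields $\mathcal H_j$ increase and generate $\mathcal H$, and $V$ is integrable, then $E(V|\mathcal H_j)\to E(V|\mathcal H)$ in $L^1$.

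**(C)** If $\xi_t$ are martingale differences with $|\xi_t|\le c$, then $n^{-1}\sum_{t=1}^n\xi_t\to0$ almost surely (cf. [3], Theorem 5.1.2).

To see this, note that by orthogonality the average has second moment at most $c^2/n$, which is summable along $n=i^2$. Between $i^2$ and $(i+1)^2$ the sum changes by at most $(2i+1)c$.

## 3. The limit on prediction performance

For every real $p$, put
$$\bar l(\alpha,p)=(1-p)\,l(\alpha,0)+p\,l(\alpha,1),\qquad A(p)=\inf_{0\le\alpha\le1}\bar l(\alpha,p).$$
Both functions are $B$-Lipschitz in $p$. Let
$$p_t=\mathbf P\{X_t=1\mid Y_{-\infty}^{t-1}\},$$
taken to be the same $[0,1]$-valued function of the past for all $t$. The *Bayes envelope* is $U(l,\mathbf P)=EA(p_0)$. By (A),
$$\frac1n\sum_{t=1}^nA(p_t)\to U(l,\mathbf P)\qquad\text{a.s.}\tag{1}$$

Since $\mu_0\neq\mu_1$, there is a Borel set $S$ with $\mu_1(S)>\mu_0(S)$. Define
$$Z_t=\frac{\mathbf 1\{Y_t\in S\}-\mu_0(S)}{\mu_1(S)-\mu_0(S)},\qquad K=\frac1{\mu_1(S)-\mu_0(S)}.$$
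Then $|Z_t-p|\le K$ for all $p\in[0,1]$. Moreover,
$$E(Z_t\mid \mathbf X,Y_{-\infty}^{t-1})=X_t,\qquad E(Z_t\mid Y_{-\infty}^{t-1})=p_t.\tag{2}$$
The first identity holds because $N_t$ is independent of $(\mathbf X,Y_{-\infty}^{t-1})$. The second follows from the first by the tower property.

**LEMMA 1.** *For every predictor $F$,*
$$\frac1nL_F(n)-\frac1n\sum_{t=1}^n\bar l(F_t,p_t)\to0\qquad a.s.$$

**PROOF.** The quantity $b_t=l(F_t,1)-l(F_t,0)$ is a function of $Y_1^{t-1}$ with $|b_t|\le B$, and
$$l(F_t,X_t)-\bar l(F_t,p_t)=b_t(X_t-Z_t)+b_t(Z_t-p_t).$$
By (2), the first term on the right is a martingale difference for the filtration $\sigma(\mathbf X,Y_{-\infty}^t)$, and the second is one for the filtration $\sigma(Y_{-\infty}^t)$. Both are bounded by $BK$. Apply (C) to each. □

The use of two filtrations is what makes a mixing condition unnecessary.

**THEOREM 1.** *For every predictor $F$,*
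$$\liminf_{n\to\infty}\frac1nL_F(n)\ge U(l,\mathbf P)\qquad a.s.$$

**PROOF.** Combine Lemma 1 with $\bar l(F_t,p_t)\ge A(p_t)$ and (1). □

## 4. A universal predictor

We can now state the main result.

**THEOREM 2.** *Under Assumption 1 there is a predictor $F^*$, depending only on the loss and the channel, such that for every stationary ergodic source*
$$\lim_{n\to\infty}\frac1nL_{F^*}(n)=U(l,\mathbf P)\qquad a.s.$$

Losses are bounded throughout [15], by Assumption 1 of that paper, and a BSC with crossover probability below $1/2$ is distinguishable. Theorem 2 therefore contains Theorems 6 and 9 of [15].

### 4.1. General channels and loss functions

Let $(i_1,r_1),(i_2,r_2),\dots$ list all pairs consisting of a positive integer and a rational number. Put
$$\bar C_t^k=\big(\mathbf 1\{Y_{t-i_1}\le r_1\},\dots,\mathbf 1\{Y_{t-i_k}\le r_k\}\big)\in\{0,1\}^k.$$
Thus $\bar C_t^k$ records the answers to $k$ questions about the past. All we need from the list is that the increasing $\sigma$-fields $\sigma(\bar C_0^k)$ generate $\sigma(Y_{-\infty}^{-1})$.

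The *$k$-context* $C_t^k$ of a time $t\ge1$ is the same vector, computed with the unobserved values $Y_s$, $s\le0$, replaced by $0$. It is a function of $Y_1^{t-1}$, and it determines $C_t^j$ for $j\le k$. For fixed $k$ it equals $\bar C_t^k$ for all large $t$.

**ALGORITHM 1.** Divide time into the stages $I_k=\{t:16^{k-1}\le t<16^k\}$, $k\ge1$. At time $t\in I_k$, let $m=4^k$.

**Estimation.** Let $\hat p_t$ be the average of $Z_s$ over the last $m$ times $s$, $1\le s<t$, for which $C_s^k=C_t^k$. If there are fewer than $m$ such times, let $\hat p_t=0$.

**Prediction.** Choose $F_t^*$, as a function of $\hat p_t$, so that
$$\bar l(F_t^*,\hat p_t)\le A(\hat p_t)+1/t.$$

For each $t$ the estimate $\hat p_t$ takes finitely many values, so any such choice is measurable.

**LEMMA 2.** *For every stationary ergodic source,*
$$\frac1T\sum_{t=1}^T|\hat p_t-p_t|\to0\qquad a.s.$$

**PROOF.** Consider stage $k$, and write $m=4^k$ and $n=16^k$. For $1\le u\le n$, let the *window* $W_u$ consist of the first $m$ times $s\in[u,n]$ with $C_s^k=C_u^k$, or of all such times if there are fewer than $m$. Three counting facts hold on every sample path.

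1. At most $2^km=8^k$ times $t\in I_k$ receive the default estimate, since these are among the first $m$ occurrences of one of the $2^k$ contexts.
2. For every other $t\in I_k$, the estimate $\hat p_t$ is the average of $Z_s$ over a window $W_u$ of size $m$. Different $t$ give different $u$, since $t$ is the next occurrence of the context $C_u^k$ after $W_u$.
3. Each $s$ lies in $W_u$ for at most $m$ values of $u$, since $u$ must be among the last $m$ occurrences of the context $C_s^k$ up to and including $s$.

*Fluctuation.* Put
$$R_k=\frac1m\sum_{u=1}^n\Big|\sum_{s\in W_u}(Z_s-p_s)\Big|.$$
For $s\ge u$, the event $\{s\in W_u\}$ is determined by $C_u^k,\dots,C_s^k$, and hence by $Y_1^{s-1}$. By (2), the variables $\mathbf 1\{s\in W_u\}(Z_s-p_s)$, $u\le s\le n$, are therefore martingale differences. By orthogonality, their sum has second moment at most $K^2E|W_u|\le K^2m$. It follows that
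$$ER_k\le Kn/\sqrt m=K8^k.$$
Thus $\sum_kR_k/16^k$ has finite mean, and $R_k/16^k\to0$ almost surely.

*Approximation.* Fix $j$. Write $E(X_0|\bar C_0^j)=\gamma_j(\bar C_0^j)$ with $\gamma_j:\{0,1\}^j\to[0,1]$, and put $q_t=\gamma_j(C_t^j)$. For $k\ge j$, times with the same $k$-context have the same value of $q$. Hence
$$
\begin{aligned}
\sum_{t\in I_k}|\hat p_t-q_t|
&\le 8^k+\frac1m\sum_{u=1}^n\Big|\sum_{s\in W_u}(Z_s-q_s)\Big|\\
&\le 8^k+R_k+\sum_{s=1}^n|p_s-q_s|.
\end{aligned}
$$
The first inequality uses facts 1 and 2. The second uses the triangle inequality and fact 3. The total error of stage $k$ therefore satisfies
$$e_k:=\sum_{t\in I_k}|\hat p_t-p_t|\le 8^k+R_k+2\sum_{s=1}^{16^k}|p_s-q_s|.$$

Since $q_s=\gamma_j(\bar C_s^j)$ for all large $s$, (A) gives
$$\limsup_{k\to\infty}\frac{e_k}{16^k}\le2E\big|p_0-E(X_0|\bar C_0^j)\big|\qquad\text{a.s.}$$
By (B), the right side tends to $0$ as $j\to\infty$. So almost surely $e_k=o(16^k)$, and consequently $e_1+\dots+e_k=o(16^k)$. For $T\in I_k$, the average in the lemma is at most $(e_1+\dots+e_k)/16^{k-1}$, which tends to $0$. □

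**PROOF OF THEOREM 2.** Since $\bar l$ and $A$ are $B$-Lipschitz in $p$, the choice of $F_t^*$ gives
$$0\le\bar l(F_t^*,p_t)-A(p_t)\le2B|\hat p_t-p_t|+1/t.$$
By Lemma 2, the time average of the right side tends to $0$ almost surely. By (1), the time average of $\bar l(F_t^*,p_t)$ then tends to $U(l,\mathbf P)$. By Lemma 1, so does $L_{F^*}(n)/n$. □

### 4.2. The binary symmetric channel and twofold universality

For the BSC with absolute loss, Theorem 5 of [15] shows that there are predictors which need not know the crossover probability either. The same construction supplies one.

**COROLLARY 1.** *Let $l(\alpha,x)=|\alpha-x|$. At time $t\in I_k$, predict $1$ if the current $k$-context has occurred at least $4^k$ times before, and $Y_s=1$ at more than half of its last $4^k$ occurrences $s$. Otherwise predict $0$. The average loss of this rule converges to $U(l,\mathbf P)$ almost surely, for every stationary ergodic source and every BSC with crossover probability $\delta\in[0,1/2)$.*

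**PROOF.** Take $S=\{1\}$, so that
$$Z_s-\tfrac12=\frac{Y_s-\frac12}{1-2\delta}.$$
The stated rule is then $\mathbf 1\{\hat p_t>1/2\}$, whatever $\delta$ may be. This value minimizes $\bar l(\alpha,\hat p_t)=\hat p_t+\alpha(1-2\hat p_t)$ over $\alpha\in[0,1]$. The rule is thus an instance of Algorithm 1 for every $\delta$. □

### 4.3. Remarks

*Ergodicity.* The statement of Theorem 9 in [15] does not repeat that the source is ergodic, but this is part of the definition of universality there and is used in the proof. It cannot be omitted. Take squared loss, a channel whose two densities have disjoint supports, and an equal mixture of the i.i.d. Bernoulli$(1/2)$ and Bernoulli$(1/4)$ sources. Then $U(l,\mathbf P)=7/32$. By Theorem 1 applied to the first component, every predictor has $\liminf L_F(n)/n\ge1/4$ with probability at least $1/2$.

*The noise-free case.* Györfi, Lugosi and Morvai ([5], end of Section 1) noted that it was not known whether the predictor induced by the estimate of [7] is universal. When $Y_t=X_t$, we may use the list $(i_j,r_j)=(j,0)$, so that a $k$-context encodes the last $k$ bits. Then $\hat p_t$ is the estimate of [7] with block length $k$ and sample size $4^k$, apart from the default value and the initial padding. These affect at most $8^k+k$ times in stage $k$. Lemma 2 and the proof of Theorem 2 therefore show that the induced predictor is universal for this choice of parameters.

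*Scope.* The expert constructions of [15] also yield guarantees for individual clean sequences, and the converse theorem there covers conditionally mixing pairs that need not arise from a memoryless channel. These statements are separate from the universality theorems and are not reproved here.
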